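# Drift Theory for Rare Events: The Universal Hitting Time Tail of the (1+1)-ES with 1/5 Success Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected hitting time of the (1+1) Evolution Strategy with one-fifth success rule is well understood. We determine how likely the algorithm is to be much slower than expected, and how this happens. On smooth functions whose gradient stays away from zero above the target, the probability of missing the target for $t$ iterations is asymptotic to $c\,t^{-3/2}\rho^t$, where $\rho=5\cdot2^{-13/5}\approx0.8247$. The objective function, the dimension, the initial state and the step size factor affect only the constant $c$, which may also depend on $t$ modulo 5. Conditioned on such a slow run, the rescaled logarithm of the step size converges to a downward Brownian excursion. We also prove non-asymptotic bounds with this optimal tail, both under the Polyak–Łojasiewicz inequality and for finding approximately stationary points of arbitrary smooth functions bounded from below. The main tool is a drift theorem that treats the two outcomes of a comparison separately.

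## 1 Introduction

Akimoto, Auger and Glasmachers [2] used drift analysis to show that the (1+1)-ES needs $\Theta(d\log(1/\epsilon))$ iterations in expectation on the $d$-dimensional sphere function. Their potential penalizes step sizes that are too small, and the penalty is paid off because small steps succeed more often than one time in five. This recovery takes place only on average. The same paper shows by an artificial example that improbable events can govern a hitting time.

We ask about the improbable events of the algorithm itself. *What is the probability that a run is still unfinished after $t$ iterations, and what has such a run been doing?* The answer is the same for a large class of problems. It is given by the sequence

$$r_t=(t+1)^{-3/2}\rho^t,\qquad \rho=5\cdot 2^{-13/5}=0.82469\ldots$$

**The (1+1)-ES.** We study the algorithm of [13] in the form used in [2].

> **Algorithm 1.** Input: $f:\mathbb R^d\to\mathbb R$, $m_0\in\mathbb R^d$, $\sigma_0>0$, and a parameter $\alpha>1$. For $t=0,1,\dots$:
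> 1. Draw $Z_t\sim\mathcal N(0,I)$ and set $x_t=m_t+\sigma_tZ_t$.
> 2. If $f(x_t)\le f(m_t)$ (*success*), set $m_{t+1}=x_t$ and $\sigma_{t+1}=\alpha\sigma_t$.
> 3. Otherwise (*failure*), set $m_{t+1}=m_t$ and $\sigma_{t+1}=\alpha^{-1/4}\sigma_t$.

Let $\xi_{t+1}=4$ if iteration $t$ succeeds and $\xi_{t+1}=-1$ otherwise. With $\beta=\alpha^{1/4}$ and $K_t=\xi_1+\dots+\xi_t$ we have $\sigma_t=\sigma_0\beta^{K_t}$.

**Drift analysis of slow runs.** The following heuristic explains $r_t$. At a very small step size the algorithm hardly moves, and each comparison is almost a fair coin toss. The step size stays small if only a fifth of the tosses succeed. This has probability roughly $\rho^t$, because $\log(1/\rho)$ is the Kullback–Leibler divergence of Bernoulli$(1/5)$ from Bernoulli$(1/2)$. Requiring a small step size at all intermediate times gives the factor $t^{-3/2}$.

A proof has to exclude every other way of being slow, such as large steps that succeed without making progress. It must also show that the bias of the coin and the motion of the mean, accumulated over the whole run, change only the constant. We obtain three main results.

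- For $L$-smooth functions with Polyak–Łojasiewicz constant $\mu$, minimum zero and a suitable initial step size, the level $\epsilon$ is reached with probability $1-\delta$ within $O\big(1+\frac{dL}{\mu}\log\frac{f(m_0)}{\epsilon}\big)+5.19\log\frac1\delta$ iterations. The tail is of exact order $r_t$ (Theorem 3). The same tail holds without the Polyak–Łojasiewicz inequality if the target is a small gradient (Corollary 1).
- On the sphere we give two-sided bounds for all quantiles above $1-1/e$, uniformly in the dimension and the accuracy (Theorem 4).
- We prove the exact tail asymptotics and a limit theorem for the slow runs (Theorem 5).

**Related work.** Jägersküpper [11] proved runtime bounds that hold with high probability as the dimension grows, for a variant that keeps the step size fixed over several iterations. Almost sure linear convergence of Algorithm 1 was established in [4]. Bounds on expected hitting times and convergence rates were extended beyond the sphere in [3, 16]. The most general such bounds known to us are due to He [9], who bounds the expected time for smooth nonconvex and Polyak–Łojasiewicz functions. Summing our tail bounds over $t$ recovers their order. The role of our Lemma 3 is played in [9] by a Gaussian coupling.

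Exponential tail bounds can be derived from drift conditions [8, 15]. They are also known for direct search and step search with sufficient decrease conditions [7, 12], where one argues that a long run must contain unusually few good iterations. Our counting argument refines that idea. We are not aware of a matching lower bound or of exact asymptotics for these methods or for an evolution strategy.

Tails of the form $t^{-3/2}\rho^t$ are classical for random walks that stay on one side of a barrier against their drift [10]. They also occur for weakly subcritical branching processes in random environment [1, 6]. From that theory we borrow the exponential change of measure and the principle that only the two ends of a long path matter. In our setting the walk is not given in advance, since its increments depend on the position in search space.

**Outline.** Section 2 contains the drift theorems, and Section 3 the estimates for a single mutation. Section 4 constructs the potential and derives the results on hitting times. The proofs are collected in the appendix.

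**Notation.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $Z$ for a standard normal vector and $p(m,\sigma)=\Pr(f(m+\sigma Z)\le f(m))$. The positive constants $c,C$ may change from line to line, and $C_\alpha,c_\alpha$ depend on $\alpha$ only. Logarithms are natural.

## 2 Drift Along Success Patterns

A multiplicative drift condition gives a tail bound of the form $C\kappa^t$, so it cannot produce the polynomial factor in $r_t$. We therefore control the potential along each sequence of outcomes and then count sequences.

A *word* is an element $\omega\in\{4,-1\}^t$. Its partial sums are $k_0=0,k_1,\dots,k_t$. For a set $A$ of words of length $t$, put $\nu(A)=2^{-t}|A|$. For an integer $M\ge0$, let $\Gamma_t^M$ be the set of words with $\max_j k_j\le M$. A *cylinder* is a family $(\mathcal C_t)_{t\ge2\ell}$, where $\mathcal C_t$ consists of the words in $\Gamma_t^M$ whose first $\ell$ letters, last $\ell$ letters and sum $k_t$ have prescribed values. These values, $M$ and $\ell$ do not depend on $t$.

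**Lemma 1.** There are absolute constants $c,C$, and constants $C_M$ depending only on $M$, such that for all integers $0\le j\le t$ and $y\ge0$:

- (a) $\nu(\Gamma_t^0)\ge c\,r_t$ and $\nu(\Gamma_t^M)\le C(1+M)4^{M/5}r_t$.
- (b) $\nu(\Gamma_t^M\cap\{k_j=M-y\})\le C_M(1+y)^2(1+\min\{j,t-j\})^{-3/2}\,r_t$.
- (c) $\nu(\Gamma_t^M\cap\{k_t=M-y\})\le C_M(1+y)4^{-y/5}\,r_t$.
- (d) For every cylinder, $\nu(\mathcal C_t)/r_t$ has a finite limit along each residue class of $t$ modulo 5.

In the next two theorems, $(\xi_t)_{t\ge1}$ is any $\{4,-1\}$-valued process adapted to a filtration $(\mathcal F_t)$. Its partial sums are $K_t$, and $\xi^t=(\xi_1,\dots,\xi_t)$.

**Theorem 1 (Upper bound via split drift).** Let $W_t\ge0$ be adapted, with $W_0$ constant, and let $M\ge0$ be an integer. Assume that for all $t$

$$\mathbb E[W_{t+1}\mathbf 1_{\{\xi_{t+1}=-1\}}\mid\mathcal F_t]\le \tfrac12W_t,\qquad 
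\mathbb E[W_{t+1}\mathbf 1_{\{\xi_{t+1}=4\}}\mid\mathcal F_t]\le\begin{cases}\frac12W_t&\text{if }K_t<M,\\[2pt] \frac18W_t&\text{if }K_t\ge M.\end{cases}$$

Then, with an absolute constant $C$,

$$\mathbb E[W_t]\le C(1+M)4^{M/5}\,W_0\,r_t. \tag{1}$$

Moreover, $\mathbb E[W_t;\,\xi^t=\omega]\le2^{-t}W_0$ for every word $\omega$, and

$$\lim_{M'\to\infty}\ \sup_t\ r_t^{-1}\,\mathbb E[W_t;\ \xi^t\notin\Gamma_t^{M'}]=0. \tag{2}$$

For the lower bound we use a process $Y_t$ that records how much of a fixed budget of progress has been spent.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$, and for each $\beta>1$ a constant $\eta=\eta(\beta)>0$, with the following property. Let $Y_t$ be adapted and non-decreasing, with $Y_0=0$. Assume that on $\{Y_t<1,\ K_t\le0\}$

$$\big|\Pr(\xi_{t+1}=4\mid\mathcal F_t)-\tfrac12\big|\le\eta\beta^{K_t},\qquad \mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le\eta\beta^{K_t}.$$

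Then $\Pr(Y_t<1)\ge c\,r_t$ for all $t$.

## 3 Probability and Size of Improvements

In this section $f$ is $L$-smooth, $g>0$, and $x=m+\sigma Z$. The first lemma concerns small steps.

**Lemma 2.** Suppose $\|\nabla f(m)\|\ge g$, and put $s=dL\sigma/g$. Then $|p(m,\sigma)-\frac12|\le s/2$. If $s\le1/20$, then $\Pr\big(f(m)-f(x)\ge\sigma g/2\big)\ge1/10$.

On a nonconvex function, large steps may succeed frequently. The next lemma shows that they rarely succeed by a narrow margin, unless they land at a point with small gradient.

**Lemma 3.** For all $m$ and $\sigma$, and every Borel set $B\subset\mathbb R$ of Lebesgue measure $|B|$,

$$\Pr\big(f(x)\in B,\ \|\nabla f(x)\|\ge g\big)\le\Big(\frac1{\sigma g}+\frac{2dL}{g^2}\Big)|B|.$$

## 4 Potential and Drift

One hypothesis covers all the targets that we consider.

> **(H)** The function $f\ge0$ is $L$-smooth. There are $\epsilon\ge0$, $\mu>0$ and a Borel set $S$ with $m_0\in S\subset\{\epsilon<f\le f(m_0)\}$ such that $\|\nabla f\|^2\ge2\mu f$ on $S$.

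We put $T=\min\{t:m_t\notin S\}$. If $S=\{\epsilon<f\le f(m_0)\}$, then $T$ is the first hitting time of $\{f\le\epsilon\}$. Non-negative $L$-smooth functions satisfy $\|\nabla f\|^2\le2Lf$, so $N:=dL/\mu\ge d$.

### 4.1 Potential Function

Define the normalized step size

$$s(m,\sigma)=\frac{dL\sigma}{\sqrt{2\mu f(m)}},\qquad s_t=s(m_t,\sigma_t).$$

For $f(x)=\|x\|^2$ we have $L=\mu=2$, and $s=d\sigma/\|m\|$ is the normalization of [2]. We use the constants

$$\lambda=\frac2{1-1/\beta},\qquad \bar s=\frac1{10(1+\lambda(\alpha-1))},\qquad q=8\alpha^\lambda\Big(3+\frac1{\bar s}\Big),$$

which depend only on $\alpha$. For an exponent $b\ge qN+\lambda/2$, the potential is

$$V(m,\sigma)=b\log f(m)+\lambda\log\big(1+s(m,\sigma)\big).$$

Unlike the potential in [2], it has no penalty for small step sizes. The counting in Theorem 1 accounts for them.

### 4.2 Split Drift

**Proposition 1.** Under (H), the process $W_t=\mathbf 1_{\{T>t\}}e^{V(m_t,\sigma_t)}$ satisfies the assumptions of Theorem 1 with $M=\lceil\max\{0,\log(\bar s/s_0)\}/\log\beta\rceil$.

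### 4.3 Stalling

Theorem 2 gives two lower bounds. The first is general. The second is specific to the sphere and has constants that are independent of the dimension.

**Proposition 2.** Assume (H), and assume that $S$ contains all points $x$ of some ball around $m_0$ that satisfy $f(x)\le f(m_0)$. Then $\inf_t\Pr(T>t)/r_t>0$.

**Proposition 3.** Let $f(x)=\|x\|^2$, $d\ge2$, $\epsilon>0$ and $T=\min\{t:f(m_t)\le\epsilon\}$. Suppose that $D=d\log(f(m_0)/\epsilon)\ge2$, and put $t_1=\lfloor(D-1)/4\rfloor$. For every $\sigma_0>0$,

$$\Pr(T>t_1)\ge\tfrac12,\qquad \Pr(T>t_1+j)\ge c_\alpha r_j\quad\text{for all }j\ge0.$$

### 4.4 Bounds on the First Hitting Time

**Theorem 3.** Assume (H) with $\epsilon>0$, and put $D=N\log(f(m_0)/\epsilon)$. Then for all $t\ge0$

$$\Pr(T>t)\le\exp\big(C_\alpha(1+D+|\log s_0|)\big)\,r_t. \tag{3}$$

Under the additional assumption of Proposition 2, $\Pr(T>t)=\Theta(r_t)$ as $t\to\infty$.

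Since $1/\log(1/\rho)<5.19$, with probability at least $1-\delta$ we have

$$T\le C_\alpha(1+D+|\log s_0|)+5.19\log(1/\delta).$$

Each further factor of ten in reliability thus adds about twelve iterations to the bound, whatever the dimension and the conditioning.

**Corollary 1.** Let $F$ be any $L$-smooth function that is bounded from below. Put $\Delta=F(m_0)-\inf F$, and let $0<\gamma<\|\nabla F(m_0)\|$. When Algorithm 1 runs on $F$, the time $T=\min\{t:\|\nabla F(m_t)\|\le\gamma\}$ satisfies

$$\Pr(T>t)\le\exp\Big(C_\alpha\Big(\frac{dL\Delta}{\gamma^2}+\Big|\log\frac{dL\sigma_0}\gamma\Big|\Big)\Big)\,r_t\quad\text{for all }t,$$

and $\Pr(T>t)=\Theta(r_t)$ as $t\to\infty$.

On the sphere, the dependence on $D$ is also of the right order. Define

$$t_\delta=\min\{t:\Pr(T>t)\le\delta\},\qquad \tau(\delta)=\frac{\log(1/\delta)-\frac32\log\log(1/\delta)}{\log(1/\rho)}.$$

**Theorem 4.** In the setting of Proposition 3, for all $0<\delta\le1/e$,

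$$\frac D4-C_\alpha\ \le\ t_\delta-\tau(\delta)\ \le\ C_\alpha\big(D+|\log s_0|\big).$$

Slow runs also dominate high moments. Beyond an exponent of order $d$, the rate of decay no longer depends on the exponent.

**Corollary 2.** Let $f(x)=\|x\|^2$, $d\ge2$ and $m_0\ne0$. For every $b\ge qd+\lambda/2$, we have $\mathbb E[f(m_t)^b]=\Theta(r_t)$ as $t\to\infty$. For $0<b<\frac d2\log(1/\rho)$, the ratio $\mathbb E[f(m_t)^b]/r_t$ grows exponentially.

### 4.5 Exact Asymptotics

Finally we consider a target level under the following hypothesis.

> **(H′)** The function $f\ge0$ is $L$-smooth, $0<\epsilon_0<\epsilon<f(m_0)$, and $\|\nabla f\|\ge g>0$ on $\{\epsilon_0<f\le f(m_0)\}$. The hitting time is $T=\min\{t:f(m_t)\le\epsilon\}$.

This holds, for example, for smooth strongly convex functions with minimum zero. It implies (H), with $\mu=g^2/(2f(m_0))$, for every set $\{\epsilon'<f\le f(m_0)\}$ with $\epsilon_0\le\epsilon'<f(m_0)$.

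Call a function on words *simple* if it is a finite linear combination, with non-negative coefficients, of indicators of cylinders. The next proposition says that the objective function acts only through the beginning and the end of a slow run.

**Proposition 4.** Under (H′), for every $\zeta>0$ there is a simple function $\Psi$ such that

$$\limsup_{t\to\infty}\ r_t^{-1}\sum_{\omega\in\{4,-1\}^t}\big|\Pr(T>t,\ \xi^t=\omega)-2^{-t}\Psi(\omega)\big|\le\zeta.$$

**Theorem 5.** Under (H′), for every $d\ge1$, $\alpha>1$ and $\sigma_0>0$, there are constants $c_0,\dots,c_4\in(0,\infty)$ such that

$$\Pr(T>t)=\big(c_{t\bmod5}+o(1)\big)\;t^{-3/2}\Big(\frac5{2^{13/5}}\Big)^t\qquad(t\to\infty).$$

Moreover, conditionally on $\{T>t\}$, the process

$$\Big(\frac{2}{\sqrt t\,\log\alpha}\,\log\frac{\sigma_0}{\sigma_{\lfloor ut\rfloor}}\Big)_{u\in[0,1]}$$

converges in distribution, in the Skorokhod space, to the normalized Brownian excursion.

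## 5 Discussion and Conclusion

The expected hitting time of the (1+1)-ES depends on the dimension and the conditioning of the problem. The decay of its tail does not. On smooth problems, an exceptionally long run consists of a single episode in which the step size falls to $\exp(-\Theta(\sqrt t))$ and recovers only at the end. The objective function is then locally almost linear, and the probability of the episode is determined by the success rule.

The results have limits. The constants $C_\alpha$ are large, and we have not tried to optimize them. Theorem 5 concerns a fixed problem as $t\to\infty$ and does not say when the asymptotic regime begins. Likewise, Theorem 4 resolves the $\log\log$ term only when that term exceeds the uncertainty of order $D$. The sharp deviation probabilities for $t$ proportional to $D$ remain open. So does the tail for runs that have to pass a saddle point or follow a non-smooth ridge.

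## Appendix

**Proof of Lemma 1.** Under $\tilde P$, let the letters be independent and equal to $4$ with probability $1/5$. They have mean $0$ and variance $4$. A word with $i$ letters equal to $4$ has $k_t=5i-t$ and $\tilde P(\omega)=(4/5)^t4^{-i}$. Hence

$$2^{-t}=\rho^t\,4^{k_t/5}\,\tilde P(\omega). \tag{4}$$

For integers $x,y\ge0$, define

$$G_n(x,y)=\tilde P\big(x-k_j\ge0\text{ for all }j\le n,\ \ x-k_n=y\big),$$

and set $G_n=0$ if an argument is negative.

A centered walk with bounded non-degenerate steps, started at $x\ge0$, stays non-negative for $n$ steps with probability at most $C(1+x)/\sqrt{1+n}$ (the gambler's ruin estimate, [14, Chapter 5]). Apply this to the first third of the path and to the time reversal of the last third. Given these two parts, the middle third must have a prescribed sum, which has probability at most $C/\sqrt{1+n}$. Therefore

$$G_n(x,y)\le C(1+x)(1+y)(1+n)^{-3/2}. \tag{5}$$

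By (4), the measure in (c) equals $\rho^t4^{(M-y)/5}G_t(M,y)$. So (5) gives (c), and summing over $y$ gives the upper bound in (a). The measure in (b) equals

$$\rho^t\,G_j(M,y)\sum_{z\ge0}4^{(M-z)/5}G_{t-j}(y,z).$$

Thus (b) follows from (5) and $1+\max\{j,t-j\}\ge(1+t)/2$.

Call a sequence $(a_n)$ *regular* if $n^{3/2}a_n$ has a finite limit along each residue class modulo 5. Sums and shifts of regular sequences are regular. So are convolutions, as one sees by splitting the convolution sum at $n/2$ and applying dominated convergence.

The walk $-k_n$ has integer steps of at most $+1$. For such a walk, the ballot theorem [17] says that, given the value $y+1$ at time $n+1$, it is positive at times $1,\dots,n+1$ with probability $(y+1)/(n+1)$. Removing the first step gives

$$G_n(0,y)=\frac54\cdot\frac{y+1}{n+1}\,\tilde P(k_{n+1}=-y-1).$$

By Stirling's formula this sequence is regular, with a positive limit on the class $n\equiv y$. Choose $y\in\{0,\dots,4\}$ with $y\equiv t$. Then $G_t(0,y)>0$ for every $t$, and the lower bound in (a) follows from (4).

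Decomposing at the first time the walk falls below its starting point gives

$$G_n(x,y)=G_n(0,y-x)+\frac15\sum_{i=0}^3\sum_{j=0}^{n-1}G_j(0,i)\,G_{n-1-j}(x+i-4,y).$$

By induction on $x$, every sequence $G_n(x,y)$ is regular. By (4), $\rho^{-t}\nu(\mathcal C_t)$ is a constant multiple of $G_{t-2\ell}(x,y)$ for fixed $x$ and $y$. This proves (d). ∎

**Proof of Theorem 1.** Let $u(\omega)$ be the number of indices $j<t$ with $k_j\ge M$ and $\omega_{j+1}=4$. Conditioning one step at a time gives

$$\mathbb E[W_t;\ \xi^t=\omega]\le W_0\,2^{-t}\,4^{-u(\omega)}.$$

An upward step from a level below $M$ ends at or below $M+3$. Hence $\omega\in\Gamma_t^{M+3+4u(\omega)}$. By Lemma 1(a), the words with $u(\omega)=u$ together contribute at most

$$C\,W_0\,(M+4+4u)\,4^{(M+3)/5}\,4^{-u/5}\,r_t.$$

Summing over $u\ge0$ proves (1). Words outside $\Gamma_t^{M'}$ have $u>(M'-M-3)/4$, which proves (2). ∎

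**Proof of Theorem 2.** By Lemma 1(a) and (b), the average of $\sum_{j<t}\beta^{k_j}$ over $\Gamma_t^0$ is at most $B/2$, for some $B=B(\beta)$ independent of $t$. So at least half of the words in $\Gamma_t^0$ satisfy $\sum_{j<t}\beta^{k_j}\le B$. Put $\eta=1/(16B)$, fix such a word $\omega$, and let $a_j=\eta\beta^{k_j}$. Then $\sum_{j<t} a_j\le1/16$.

Let $E_j$ be the event that $Y_j<1$ and $\xi^j=(\omega_1,\dots,\omega_j)$. Put

$$e_j=2^j\Pr(E_j),\qquad h_j=2^j\,\mathbb E[1-Y_j;\,E_j]\le e_j.$$

We have $e_{j+1}\le(1+2a_j)e_j$, so $e_j\le2$ for all $j\le t$. Furthermore,

$$h_{j+1}\ge2^{j+1}\,\mathbb E[1-Y_{j+1};\ E_j,\ \xi_{j+1}=\omega_{j+1}]\ge(1-2a_j)h_j-2a_je_j\ge h_j-8a_j.$$

Since $h_0=1$, we get $e_t\ge h_t\ge1/2$. Summing over the selected words gives $\Pr(Y_t<1)\ge\nu(\Gamma_t^0)/4\ge c\,r_t$. ∎

**Proof of Lemma 2.** Choose coordinates in which $Z_1$ is the component of $Z$ along $-\nabla f(m)$, and put $a=s/(2d)$. Smoothness gives

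$$\Big|\frac{f(m)-f(x)}{\sigma\|\nabla f(m)\|}-Z_1\Big|\le a\|Z\|^2. \tag{6}$$

By symmetry, $|p-\frac12|\le\Pr(0<Z_1\le a\|Z\|^2)$. On this event, either $Z_1\ge1/(2a)$ or $0<Z_1\le2a\sum_{i\ge2}Z_i^2$. The first case has probability at most $2a/\sqrt{2\pi}$, by Markov's inequality for $\max\{Z_1,0\}$. The second has probability at most $2a(d-1)/\sqrt{2\pi}$, by independence and the bound on the normal density. The total is $s/\sqrt{2\pi}\le s/2$.

If $Z_1\ge1$ and $a\|Z\|^2\le1/2$, then (6) gives $f(m)-f(x)\ge\sigma g/2$. This event has probability at least $0.158-2ad=0.158-s\ge1/10$. ∎

**Proof of Lemma 3.** The map $y\mapsto y/\max\{\|y\|^2,g^2\}$ is continuous, and its derivative has operator norm at most $g^{-2}$ off the sphere of radius $g$. Hence the vector field

$$v=\frac{\nabla f}{\max\{\|\nabla f\|^2,g^2\}}$$

is $(L/g^2)$-Lipschitz. It satisfies $\|v\|\le1/g$, $|\operatorname{div}v|\le dL/g^2$ almost everywhere, and $\langle\nabla f,v\rangle\ge\mathbf 1_{\{\|\nabla f\|\ge g\}}$.

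Let $h\ge0$ be continuous with compact support, and let $H(y)=\int_{-\infty}^yh$. The field $(H\circ f)\,v$ is bounded and locally Lipschitz, and its derivatives grow at most linearly. Gaussian integration by parts gives

$$\mathbb E\big[h(f(x))\langle\nabla f(x),v(x)\rangle\big]=\mathbb E\Big[H(f(x))\Big(\frac{\langle v(x),Z\rangle}\sigma-\operatorname{div}v(x)\Big)\Big].$$

We have $0\le H\le\int h$ and $|\langle v(x),Z\rangle|\le|\langle v(m),Z\rangle|+L\sigma\|Z\|^2/g^2$. So the right side is at most $\big(\frac1{\sigma g}+\frac{2dL}{g^2}\big)\int h$. The claim for Borel sets follows by regularity of measures. ∎

**Proof of Proposition 1.** If $T\le t$, then $W_t=W_{t+1}=0$. Otherwise write $m=m_t\in S$, $\sigma=\sigma_t$, $s=s_t$ and $p=p(m,\sigma)$. Lemma 2 applies with $g=\sqrt{2\mu f(m)}$ and with this value of $s$.

*Failure.* A failure replaces $s$ by $s/\beta$ and leaves $m$ unchanged. By Lemma 2 and Bernoulli's inequality,

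$$2(1-p)\le1+\min\{1,s\}\le1+\frac{2s}{1+s}\le1+\lambda\frac{(1-1/\beta)s}{1+s/\beta}\le\Big(\frac{1+s}{1+s/\beta}\Big)^\lambda.$$

This is the first drift condition.

*Success.* Let $E$ be the event that the offspring $x$ is successful and lies in $S$. On $E$, put $R=f(x)/f(m)\in(0,1]$. Then $s_{t+1}=\alpha sR^{-1/2}$, so $1+s_{t+1}\le(1+\alpha s)R^{-1/2}$. Since $b-\lambda/2\ge qN$,

$$\frac{\mathbb E[W_{t+1}\mathbf 1_{\{\xi_{t+1}=4\}}\mid\mathcal F_t]}{W_t}\le\Big(\frac{1+\alpha s}{1+s}\Big)^\lambda a\le\min\{\alpha^\lambda,e^{\lambda(\alpha-1)s}\}\cdot a, \tag{7}$$

where $a=\mathbb E[R^{qN};E\mid\mathcal F_t]$.

Suppose first that $s\le\bar s$. Note that $\bar s\le1/20$, because $\lambda(\alpha-1)\ge8$. With probability at least $1/10$, the relative decrease of $f$ is at least $\sigma g/(2f(m))=s/N$. Therefore

$$2a\le1+s-\tfrac15(1-e^{-qs}).$$

Since $q\ge1/\bar s$, we have $1-e^{-qs}\ge s/(2\bar s)$. The definition of $\bar s$ now gives

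$$2a\le1-\lambda(\alpha-1)s\le e^{-\lambda(\alpha-1)s}.$$

So (7) is at most $1/2$.

Now suppose that $s\ge\bar s$. The part of $E$ where $R<1/2$ contributes at most $2^{-qN}\le1/q$ to $a$. On the rest of $E$ we have $\|\nabla f(x)\|^2\ge\mu f(m)$. By Lemma 3, the law of $f(x)$ restricted to this event has density at most $(2+1/s)N/f(m)$. Hence

$$a\le\frac1q+\Big(2+\frac1s\Big)N\int_0^1y^{qN}\,dy\le\frac{3+1/\bar s}q=\frac1{8\alpha^\lambda}.$$

So (7) is at most $1/8$.

Finally, $f(m_t)\le f(m_0)$ implies $s_t\ge s_0\beta^{K_t}$. Thus $K_t\ge M$ implies $s_t\ge\bar s$. ∎

**Proof of Proposition 2.** Put $g=\|\nabla f(m_0)\|/2>0$. Shrink the ball, of radius $\delta$ say, so that $\|\nabla f\|\ge g$ on it. The open set $\{f>f(m_0)\}$ is non-empty. Hence, for any fixed $J$, the first $J$ iterations all fail with positive probability.

Restart the clock after these failures, and let $Y_t=\delta^{-1}\sum_{j<t}\|m_{j+1}-m_j\|$. On $\{Y_t<1\}$ the run has not left $S$ or the ball. There the success probability differs from $1/2$ by at most $dL\sigma_t/(2g)$, and the expected increment of $Y$ is at most $\sqrt d\,\sigma_t/\delta$. As $\sigma_t=\sigma_0\beta^{K_t-J}$, Theorem 2 applies when $J$ is large. The claim follows because $r_t$ is decreasing. ∎

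**Proof of Proposition 3.** The hit-and-run bound [2, Lemma 4] implies that, for $d\ge2$, the conditional expected decrease of $\log\|m_t\|$ in one iteration is at most $1/d$. So the non-negative variable $d\log(f(m_0)/f(m_{t_1}))$ has mean at most $2t_1\le(D-1)/2$. By Markov's inequality, $d\log(f(m_{t_1})/\epsilon)>1$ with probability at least $1/2$.

By the Markov property, it remains to prove $\Pr(T>t)\ge c_\alpha r_t$ for every initial state $(m,\sigma)$ with $f(m)>e^{1/d}\epsilon$. Write $s=d\sigma/\|m\|$, and take $\eta$ from Theorem 2.

*The case $s\le\eta/4$.* Put $Y_t=2d(1-f(m_t)/f(m))$. On $\{Y_t<1\}$ we have

$$f(m_t)>\Big(1-\frac1{2d}\Big)f(m)\ge e^{-1/d}f(m)>\epsilon\qquad\text{and}\qquad s_t\le\sqrt2\,s\beta^{K_t}.$$

Lemma 2 then gives the first condition of Theorem 2. Also $f(m_t)-f(m_{t+1})\le2\sigma_t|\langle m_t,Z_t\rangle|$, so the expected increment of $Y$ is at most $4s\beta^{K_t}$. Theorem 2 gives $\Pr(T>t)\ge c\,r_t$.

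*General $s$.* With $Z_1$ the component along $-m$, a success means $Z_1\ge s\|Z\|^2/(2d)$. Hence $p\le1/2$ for all $s$, and

$$p\le\Pr\big(\|Z\|^2\le d/\sqrt s\big)+\Pr\big(Z_1\ge\sqrt s/2\big).$$

By the Chernoff bound $\Pr(\|Z\|^2\le yd)\le(ey)^{d/2}$, valid for $0<y<1$, the right side tends to zero as $s\to\infty$, uniformly in $d$. So there is an absolute constant $s^*$ such that $1-p\ge\rho$ whenever $s\ge s^*$.

Let $J$ be minimal with $s\beta^{-J}\le\eta/4$. Among $J$ consecutive initial failures, at most $J_0=J_0(\alpha)$ occur at a normalized step size below $s^*$. So for $j\le J$, the first $j$ iterations all fail with probability at least $2^{-J_0}\rho^j$. This proves the bound for $t\le J$. For $t>J$, the first case gives

$$\Pr(T>t)\ge2^{-J_0}\rho^J\,c\,r_{t-J}\ge2^{-J_0}c\,r_t.\qquad∎$$

**Proof of Theorem 3.** Take $b=qN+\lambda/2\le(q+\lambda/2)N$. Then $\mathbf 1_{\{T>t\}}\le W_t/\epsilon^b$. By Proposition 1 and (1),

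$$\Pr(T>t)\le C(1+M)4^{M/5}(1+s_0)^\lambda\big(f(m_0)/\epsilon\big)^b\,r_t.$$

As $M\le C_\alpha(1+|\log s_0|)$, this implies (3). The lower bound is Proposition 2. ∎

**Proof of Corollary 1.** The algorithm behaves identically on $F$ and on $f=F-\inf F+\Delta$. Let $S=\{\|\nabla f\|>\gamma,\ f\le2\Delta\}$. A point of $S$ is not a minimizer, so $f>\Delta$ on $S$. Thus (H) holds with $\epsilon=\Delta$ and $\mu=\gamma^2/(4\Delta)$, and the assumption of Proposition 2 holds by continuity of $\nabla f$. We have $D=4\log2\cdot dL\Delta/\gamma^2$ and $s_0=dL\sigma_0/\gamma$. Since $\gamma^2\le2L\Delta$, we have $D\ge1$, and Theorem 3 gives the claim. ∎

**Proof of Theorem 4.** Put $\ell=\log(1/\delta)\ge1$ and $\tau=\tau(\delta)$. From $\ell/3\le\ell-\frac32\log\ell\le\ell$ we get $\ell\le\tau\le6\ell$. Also $\rho^\tau=\delta\ell^{3/2}$.

Write (3) as $\Pr(T>t)\le e^Hr_t$. For $t=\lceil\tau+H/\log(1/\rho)\rceil$, the right side is at most $\rho^\tau\tau^{-3/2}\le\delta$. This proves the upper bound.

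For the lower bound, put $j=\lfloor\tau-C'\rfloor$. If $j\ge0$, Proposition 3 gives

$$\Pr(T>t_1+j)\ge c_\alpha\,\rho^{\tau-C'}(7\ell)^{-3/2}>\delta,$$

provided that $C'=C'(\alpha)>0$ is large enough. If $j<0$, then $\Pr(T>t_1+j)\ge1/2>\delta$. In both cases $t_\delta>t_1+j\ge D/4+\tau-C_\alpha$. ∎

**Proof of Corollary 2.** With $\epsilon=0$ and $S=\{0<f\le f(m_0)\}$, we have $f(m_t)^b\le W_t$. The upper bound therefore follows from Proposition 1 and (1). The lower bound follows from Proposition 2 with $\epsilon=f(m_0)/2$. Finally, Jensen's inequality and the hit-and-run bound give $\mathbb E[f(m_t)^b]\ge f(m_0)^be^{-2bt/d}$, which proves the last claim. ∎

**Proof of Proposition 4.** Constants in this proof may depend on all the data of the problem, but not on $t$ or $\omega$. Fix $\epsilon_1\in(\epsilon_0,\epsilon)$, and let $T_1$ be the hitting time of $\{f\le\epsilon_1\}$. Proposition 1 and Theorem 1 give a constant $C_0$ such that

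$$\Pr(T_1>t)\le C_0r_t,\qquad \Pr(T_1>t,\ \xi^t=\omega)\le C_02^{-t}. \tag{8}$$

Let $\Gamma_t^{M,Y}=\Gamma_t^M\cap\{k_t\ge M-Y\}$. By (2), (8) and Lemma 1(c), we can fix first $M$ and then $Y$ such that

$$\Pr\big(T_1>t,\ \xi^t\notin\Gamma_t^{M,Y}\big)\le\frac\zeta3\,r_t\quad\text{for all }t. \tag{9}$$

From now on constants may also depend on $M$ and $Y$.

*Step 1: smoothing the target.* For $0<h<\epsilon-\epsilon_1$, let $\chi:\mathbb R\to[0,1]$ be Lipschitz and equal to $\mathbf 1_{(\epsilon,\infty)}$ outside $[\epsilon-h,\epsilon+h]$. Put $\phi=\chi\circ f$.

Suppose $t>Y$ and $\xi^t\in\Gamma_t^{M,Y}$. The run cannot end with $Y+1$ failures, since $K$ would then have exceeded $M$. So its last successful iteration $j$ satisfies $j\ge t-Y-1$. Moreover $m_t=x_j$ and $\sigma_j\ge\sigma_0\beta^{-Y-4}$. If in addition $|f(m_t)-\epsilon|\le h$, then $T_1>j$ and $\|\nabla f(x_j)\|\ge g$. Conditioning on $\mathcal F_j$ and using Lemma 3 gives

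$$\Pr\big(|f(m_t)-\epsilon|\le h,\ \xi^t\in\Gamma_t^{M,Y}\big)\le\sum_{j=t-Y-1}^{t-1}Ch\Pr(T_1>j)\le Ch\,r_t.$$

Fix $h$ so that the right side is at most $\zeta r_t/3$. Define

$$R(\omega)=2^t\,\mathbb E[\phi(m_t);\ \xi^t=\omega].$$

By (8), $0\le R\le C_0$. In view of (9), it suffices to find a simple $\Psi$, supported on $\Gamma_t^{M,Y}$, such that for all large $t$

$$2^{-t}\sum_{\omega\in\Gamma_t^{M,Y}}|R(\omega)-\Psi(\omega)|\le\frac\zeta3\,r_t. \tag{10}$$

*Step 2: one-step operators.* Let $\Omega=\{f\le f(m_0)\}$. Consider bounded measurable functions $\psi$ on $\Omega$ that vanish on $\{f\le\epsilon_1\}$. Write $\|\psi\|$ for the supremum norm and

$$[\psi]=\sup_{m\ne m'}\frac{|\psi(m)-\psi(m')|}{\|m-m'\|^{1/2}}.$$

The gradient of $f$ is bounded on $\Omega$. Hence $|f(m)-f(m')|\le C\|m-m'\|$ for $m,m'\in\Omega$ at distance at most one, and so $[\phi]<\infty$. The operators

$$A_\sigma^+\psi(m)=2\,\mathbb E\big[\psi(m+\sigma Z);\ f(m+\sigma Z)\le f(m)\big],\qquad A_\sigma^-\psi(m)=2\big(1-p(m,\sigma)\big)\psi(m)$$

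preserve this class of functions. We claim that for $\sigma\le\sigma_0\beta^M$ and $A=A_\sigma^\pm$,

$$\|A\psi\|\le(1+C\sigma)\|\psi\|,\qquad \|A\psi-\psi\|\le C\sigma^{1/2}\big(\|\psi\|+[\psi]\big), \tag{11}$$

$$[A\psi]\le(1+C\sigma)[\psi]+C\|\psi\|. \tag{12}$$

Lemma 2 gives $|2p(m,\sigma)-1|\le C\sigma$ whenever $m\in\Omega$ and $f(m)>\epsilon_0$. Together with $\mathbb E|\psi(m+\sigma Z)-\psi(m)|\mathbf 1_{\{\text{success}\}}\le C\sigma^{1/2}[\psi]$, this proves (11).

For (12), take $m,m'\in\Omega$ at distance $\delta$. We may assume that $f(m)>\epsilon_1$, since $A\psi$ vanishes on $\{f\le\epsilon_1\}$. We may also assume that $\delta$ is below a small constant, since otherwise the bound $\|A\psi\|\le2\|\psi\|$ suffices.

Let $E$ and $E'$ be the success events at $m$ and $m'$ for the same $Z$. By smoothness, the increments $f(m+\sigma Z)-f(m)$ and $f(m'+\sigma Z)-f(m')$ differ by at most $L\delta\sigma\|Z\|$. On $E\setminus E'$, therefore, either $\|Z\|>\delta^{-1/2}$ or

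$$f(m+\sigma Z)\in\big[f(m)-L\sigma\delta^{1/2},\ f(m)\big].$$

The first event has probability at most $d\delta$. For small $\delta$, the interval lies in $(\epsilon_0,f(m_0)]$, and so does the corresponding interval for $m'$. By Lemma 3, the second event has probability at most

$$L\sigma\delta^{1/2}\Big(\frac1{\sigma g}+\frac{2dL}{g^2}\Big)\le C\delta^{1/2}.$$

The same argument applies to $E'\setminus E$, so $\Pr(E\triangle E')\le C\delta^{1/2}$. For either sign we conclude that

$$|A\psi(m)-A\psi(m')|\le(1+C\sigma)[\psi]\,\delta^{1/2}+2\|\psi\|\Pr(E\triangle E'),$$

which proves (12).

*Step 3: removing the middle of the word.* Given $\omega\in\Gamma_t^{M,Y}$, let $A_j$ be the operator with step size $\sigma_j=\sigma_0\beta^{k_j}$ and with the sign of $\omega_{j+1}$. By the Markov property,

$$R(\omega)=(A_0\cdots A_{t-1}\phi)(m_0).$$

For $t\ge2\ell$, define

$$\psi=A_{t-\ell}\cdots A_{t-1}\phi,\qquad \Psi(\omega)=\min\big\{C_0,\ (A_0\cdots A_{\ell-1}\psi)(m_0)\big\},$$

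and set $\Psi=0$ outside $\Gamma_t^{M,Y}$. On $\Gamma_t^{M,Y}$, the value of $\Psi$ depends only on the first $\ell$ letters, the last $\ell$ letters and $k_t$. There are finitely many possibilities for these, so $\Psi$ is simple.

Call $\omega$ *good* if

$$\sum_{j<t}\beta^{k_j}\le B\qquad\text{and}\qquad k_j\le M-\min\{j,t-j\}^{1/10}\ \text{ for all }\ell\le j\le t-\ell.$$

By Lemma 1(b) and Markov's inequality, the words of $\Gamma_t^M$ violating the first condition have $\nu$-measure at most $Cr_t/B$. By Lemma 1(b), those violating the second have measure at most

$$C\,r_t\sum_{i\ge\ell}i^{3/10}\,i^{-3/2}\le C\ell^{-1/5}r_t.$$

On all these words, $|R-\Psi|\le C_0$.

For a good word, (11) shows that every product $A_0\cdots A_{j-1}$ has norm at most a constant $C_B$. By (11) and (12), $\|\psi\|+[\psi]\le C_B\ell$. Since $R\le C_0$, telescoping gives

$$|R(\omega)-\Psi(\omega)|\le\sum_{j=\ell}^{t-\ell-1}\big\|A_0\cdots A_{j-1}(A_j-I)\psi\big\|\le C_B\,\ell\sum_{j=\ell}^{t-\ell-1}\sigma_j^{1/2}\le C_B\,\ell\sum_{i\ge\ell}\beta^{-i^{1/10}/2}.$$

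Using Lemma 1(a) for the good words, the left side of (10) is therefore at most

$$\Big(\frac CB+C\ell^{-1/5}+C_B\,\ell\sum_{i\ge\ell}\beta^{-i^{1/10}/2}\Big)\,r_t.$$

Choosing first $B$ and then $\ell$ large proves (10). ∎

**Proof of Theorem 5.** For a simple function $\Psi$, Lemma 1(d) shows that $r_t^{-1}2^{-t}\sum_\omega\Psi(\omega)$ converges along each residue class modulo 5. By Proposition 4, the upper and lower limits of $\Pr(T>t)/r_t$ along a class differ by at most $2\zeta$, for every $\zeta>0$. So the limits exist. They are finite and positive by Theorem 3.

For the second claim, recall that $\Pr(T>t)\ge c\,r_t$. By Proposition 4, for large $t$ the conditional law of $\xi^t$ given $\{T>t\}$ is within total variation distance $C\zeta$ of the law proportional to $\Psi$. The latter is a mixture of the uniform distributions on finitely many cylinders.

By (4), $\tilde P$ gives equal mass to all words with the same length and sum. So under the uniform distribution on a non-empty cylinder, $(M-k_j)_{\ell\le j\le t-\ell}$ is a bridge of a centered random walk with step variance $4$, with fixed endpoints, conditioned to stay non-negative.

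We now use the invariance principle of Caravenna and Chaumont [5, Corollary 2.5; for periodic lattice walks see the remark following their Hypothesis 2.2]. It states that such a bridge of length $n$, with endpoints $o(\sqrt n)$, converges to the normalized Brownian excursion after division by $\sqrt n$ times the standard deviation of a step. The first and last $\ell$ steps vanish under this scaling. Hence $-k_{\lfloor ut\rfloor}/(2\sqrt t)$ has the same limit for each of the finitely many cylinders, and so for their mixtures. Since $\zeta$ is arbitrary and $\log(\sigma_0/\sigma_j)=-K_j\log(\alpha)/4$, the claim follows. ∎
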